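# A Short Analysis of Adaptive Sampling for Estimating Multiple Probability Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the optimistic tracking algorithm of Shekhar, Javidi and Ghavamzadeh, which divides $n$ samples among discrete distributions to learn all of them well in $\ell_2^2$, $\ell_1$, $f$-divergence or separation distance. We derive its regret guarantee from one comparison of indices and one application of Jensen's inequality. This recovers the $\ell_2^2$ bound with a smaller leading constant, and replaces the $\tilde O(n^{-3/4})$ terms for $\ell_1$ and separation distance by $\tilde O(n^{-1})$. The stated $\tilde O(n^{-5/2})$ bound for KL-divergence needs a correction. Against the fractional oracle the correct order is $n^{-2}$. By a separate argument, we show that the stated bound does hold against the best integer allocation.

## 1 Introduction

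Suppose that a learner has $n$ samples to spend on $K$ unknown discrete distributions, and is judged by the worst of its $K$ estimates. The best division of the budget depends on the distributions, so it has to be learned while sampling. The question arises, for instance, in estimating the transition model of a Markov decision process (Tarbouriech et al., 2020).

Antos et al. (2008) treated the corresponding problem for means by forced exploration. Carpentier et al. (2011) gave an optimistic algorithm with a simpler analysis, which bounds the sample counts and then applies Wald's identity. Aznag et al. (2025, 2026) obtained sharper bounds for the criterion $\max_i\sigma_i^2/T_i$, which depends on the data only through the counts $T_i$. Shin et al. (2019) bounded the risk of sample means under general adaptive rules. Shekhar, Javidi and Ghavamzadeh (2019), henceforth SJG, extended the optimistic approach to entire distributions. Their main result is a regret guarantee, stated one distance at a time in their Theorems 1, 2, 4 and 5.

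Much of the work in SJG goes into passing from random sample counts to expected losses. This is done separately for each distance, using Wald's identity, higher moments of random sums, Taylor remainders and Doob's inequality. We show that convexity handles this step for all the distances at once.

**Contributions.** In Sec. 3 we give one regret inequality that does not depend on the choice of distance. In Sec. 4 we apply it to the algorithms of SJG, with their tuning. Our Theorems 1–5 are numbered to match theirs.

| Distance | Stated in SJG | Proved here |
|---|---|---|
| $\ell_2^2$ | $\tilde O(n^{-3/2})$, explicit constant | same rate, smaller constant |
| $\ell_1$ | $\tilde O(n^{-3/4})$ | $\tilde O(n^{-1})$ |
| KL | $\tilde O(n^{-5/2})$ | $O(n^{-2})$, and $O(n^{-5/2})$ against the integer oracle |
| separation | approximation term $+\,\tilde O(n^{-3/4})$ | smaller approximation term $+\,\tilde O(n^{-1})$ |

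Sec. 5 shows by example that the KL statement is false for the non-integer oracle defined in SJG. The simplified proof is Appendices A–C. Appendices D and E concern only the KL correction.

**Technical tools.** Comparing indices at the last pull of an arm is the idea of Carpentier et al. (2011), also used by SJG. We use its multiplicative form, familiar as the min–max inequality for divisor methods of apportionment (Balinski and Young, 1982). One chain of inequalities then bounds the counts from both sides, for every budget. Next we extend the adaptive sample to a sample of fixed size, which is an elementary case of optional sampling. The bounds on separation distance in (9) are those of SJG, and we reprove them. Appendices A–C quote only the Chernoff–Hoeffding bounds and two classical expansions for a *fixed* sample size, both of which SJG also quote.

## 2 Problem Setup

Let $K,l\ge2$ and $n>K$. Let $P_i=(p_{ij})_{j\in[l]}$, $i\in[K]$, be distributions. None is a point mass, since otherwise the bounds of SJG are void. For $f$-divergence and separation distance, all $p_{ij}$ lie in $[\eta,1-\eta]$ for some $\eta>0$.

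Arm $i$ carries an infinite i.i.d. sequence with law $P_i$, independent of the other arms, and each pull reveals its next entry. Let $\hat P_i(s)=(\hat p_{ij}(s))_j$ be the empirical distribution of the first $s$ entries. Arm $i$ is pulled $T_{i,t}$ times before round $t$ and $T_i$ times in all. Its final estimate is $\hat P_i=\hat P_i(T_i)$.

**Distance Measures.** We consider
$$D_{\ell_2}(Q,P)=\sum_j(q_j-p_j)^2,\qquad D_{\ell_1}(Q,P)=\sum_j|q_j-p_j|,$$
$$D_f(Q,P)=\sum_jp_jf(q_j/p_j),\qquad D_s(Q,P)=\max_j\,(1-q_j/p_j).$$
Here $f:[0,\infty)\to\mathbb R$ is convex with $f(1)=0$, and $f(x)=x\log x$ gives $D_{\rm KL}$. Each distance $D$ is nonnegative and convex in $Q$, and $\bar D=\max_i\sup_QD(Q,P_i)$ is finite.

**Regret.** Put $\gamma_i(s)=\mathbb E\,D(\hat P_i(s),P_i)$. Since $\hat P_i(s+1)$ is the average of its leave-one-out versions, convexity shows that $\gamma_i$ is non-increasing. For $\ell_2^2$ we extend $\gamma_i$ to real $s>0$ by its exact formula $(1-\sum_jp_{ij}^2)/s$. For the other distances, our upper bounds allow any non-increasing extension. The oracle risk and the regret are
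$$\mathcal L_n^*=\inf_{s_i>0,\ \sum_is_i=n}\ \max_i\gamma_i(s_i),\qquad \mathcal R_n=\max_i\mathbb E\,D(\hat P_i,P_i)-\mathcal L_n^*.$$
Restricting the $s_i$ to integers defines $\mathcal R_n^{\rm int}\le\mathcal R_n$.

**Notation.** Like the remainder terms of SJG, $O(\cdot)$ may depend on the instance but not on $n$. Since $\mathcal R_n\le\bar D$, it suffices to prove bounds with such a remainder for large $n$. We write $\sigma(p)=\sqrt{p(1-p)}$. For $\delta\in(0,1)$ we set
$$\delta_t=\frac{6\delta}{Kl\pi^2t^2},\qquad L_t=\log(2/\delta_t).$$

## 3 General Tracking Problem

All the schemes pull each arm once and then always pull an arm of largest index. Ties go to the lowest-numbered arm. Fix weights $w_i>0$, and put $W=\sum_iw_i$ and $\lambda_i=w_i/W$.

**Definition 1.** Let $\rho\ge1$. A run is *$\rho$-accurate* if, in every round $t>K$, the pulled arm maximizes $v_{i,t}/T_{i,t}$ for numbers $v_{i,t}\in[w_i,\infty]$ such that
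$$v_{i,t}\le\rho w_i\quad\text{whenever}\quad T_{i,t}\ge\lambda_i(n-K).$$

**Lemma 1.** *In a $\rho$-accurate run, $\lambda_i(n-K)/\rho\le T_i\le\rho\lambda_in+1$ for all $i$.*

To pass from counts to losses, we say that $Q$ is *$d$-scalable* for arm $i$, where $d>0$, if
$$D\big(P_i+\theta(Q-P_i),P_i\big)\ge\theta^dD(Q,P_i)\qquad\text{for all }\theta\in[0,1].$$
By homogeneity, every $Q$ is $2$-scalable for $D_{\ell_2}$ and $1$-scalable for $D_{\ell_1}$ and $D_s$.

**Lemma 2.** *Consider any allocation scheme, and let $0<a\le b$ with $b$ an integer. Let $G$ be the event that $a\le T_i\le b$ and $\hat P_i$ is $d$-scalable. Then*
$$\mathbb E\,D(\hat P_i,P_i)\le(b/a)^d\,\gamma_i(b)+\bar D\,\mathbb P(G^c).$$

The idea is to give arm $i$ another $b-T_i$ samples after the run has ended. On average, they shrink the error vector by exactly the factor $T_i/b$. Together, the two lemmas bound the regret by quantities that involve no adaptivity (proofs in Appendix A).

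**Proposition 1.** *Suppose that, with probability at least $1-\delta$, the run is $\rho$-accurate and every $\hat P_i$ is $d$-scalable. Then*
$$\mathcal R_n\le\Big(\rho^2\,\frac{n+1/\lambda_{\min}}{n-K}\Big)^d\max_i\gamma_i(\rho\lambda_in)-\min_i\gamma_i(\lambda_in)+\bar D\delta.\tag{1}$$

## 4 Adaptive Allocation Algorithms

The index of arm $i$ in SJG is $\varphi(u_{i,t},T_{i,t})$, where $u_{i,t}$ is an optimistic estimate of a parameter $c_i=c(P_i)$. The table lists their choices, up to constant factors common to all the indices. In it, $s=T_{i,t}$, $\hat P=\hat P_i(s)$ and $e=\sqrt{2L_t/s}$.

| Distance | $c(P)$ | $\varphi(c,s)$ | $u_{i,t}$ | $\delta$ |
|---|---|---|---|---|
| $\ell_2^2$ | $1-\sum_jp_j^2$ | $c/s$ | $c(\hat P)+\sqrt{27\log(1/\delta_t)/s}$ | $n^{-5/2}$ |
| $\ell_1$ | $\sum_j\sigma(p_j)$ | $c/\sqrt s$ | $c(\hat P)+l\sqrt{2\log(4/\delta_t)/s}$ | $1/n$ |
| KL | $\frac1{12}\big(\sum_jp_j^{-1}-1\big)$ | $\frac{l-1}{2s}+\frac c{s^2}$ | $c(\hat P-e\mathbf 1)$ | $(3K/n)^6$ |
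| separation | $\sum_j\sqrt{1/p_j-1}$ | $c/\sqrt s$ | $c(\hat P-e\mathbf 1)$ | $\eta/n$ |

In the last two rows, $u_{i,t}=\infty$ unless every entry of $\hat P$ is at least $7e/2$. The radius $e$ is the observable one that the appendix of SJG specifies for these two distances. For KL we take $n>3K$.

One event serves all four schemes (proof in Appendix B).

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $i$, $j$ and $s\ge1$,*
$$\big(\hat p_{ij}(s)-p_{ij}\big)^2+\big(\sigma(\hat p_{ij}(s))-\sigma(p_{ij})\big)^2\le L_s/s.\tag{2}$$
*On $\mathcal E$, for $t>K$ and $r=\sqrt{L_t/T_{i,t}}$, we have $c_i\le u_{i,t}\le c_i+Hr$. Here $H=7.2$ for $\ell_2^2$ and $H=3l$ for $\ell_1$. For KL and separation distance, $H$ depends only on $l$ and $\eta$, and the upper bound requires $r\le\eta/6$.*

Each regret bound now follows by choosing the weights. The proofs are in Appendix C, except for that of Theorem 4(ii).

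### 4.1 Adaptive Allocation for $\ell_2^2$-Distance

Take $w_i=c_i$.

**Theorem 1.** *The $\ell_2^2$ scheme satisfies*
$$\mathcal R_n\le\frac{22\sqrt{L_n}}{(\lambda_{\min}n)^{3/2}}+O\Big(\frac{\log n}{n^2}\Big).$$
*For every instance and every $n>K$, the first term is smaller than the leading term stated by SJG, which is*
$$\frac{(K+5)\,l\,M}{\lambda_{\min}^2\,n^{3/2}}\qquad\text{with}\qquad M=\frac{\lambda_{\max}\sqrt{2\log(1/\delta_n)}}{\lambda_{\min}W}.$$

A version with no hidden constants, valid for all $n>K$, is given in (7).

### 4.2 Adaptive Allocation for $\ell_1$-Distance

Take $w_i=c_i^2$. We use the following classical estimate for the mean $\hat p$ of $s$ independent Bernoulli($p$) variables (Blyth, 1980; it also follows from Ross, 2011, Thm. 3.2):
$$\mathbb E|\hat p-p|=\sigma(p)\sqrt{2/(\pi s)}+O(1/s).\tag{3}$$

**Theorem 2.** *The $\ell_1$ scheme satisfies $\mathcal R_n\le O(\sqrt{\log n}/n)$.*

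The bound of SJG is a term of order $\tilde O(n^{-3/4})$ plus a remainder $\tilde O(1/n)$. Theorem 2 shows that the first of these can be deleted.

### 4.3 Adaptive Allocation for $f$-Divergence

Suppose that $f$ is analytic at $1$. Let $m\ge2$ be least with $f^{(m)}(1)\ne0$, and take $m=2$ if there is no such integer. KL, $\chi^2$ and Hellinger all have $m=2$.

**Theorem 3.** *Every $Q$ in some neighborhood of $P_i$ is $(m+1)$-scalable for $D_f$. Consequently there is a constant $\zeta>0$ with the following property. If $\tau_{0,i}\le\tau_{1,i}$ are positive integers, and a scheme satisfies $\tau_{0,i}\le T_i\le\tau_{1,i}$ for all $i$ with probability at least $1-\delta$, then*
$$\mathcal R_n\le\max_i\Big(\frac{\tau_{1,i}}{\tau_{0,i}}\Big)^{m+1}\gamma_i(\tau_{1,i})-\mathcal L_n^*+O\big(\delta+\exp(-\zeta\min_i\tau_{0,i})\big).$$

This takes the place of Theorem 3 of SJG, a decomposition into Taylor and moment terms from which they derive the KL bound. We do not reproduce that decomposition.

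#### 4.3.1 Adaptive Allocation for KL-Divergence

Take $w_i=1$. For integer $s$, the expansion of Harris (1975) for the bias of the empirical entropy reads
$$\gamma_i(s)=\frac{l-1}{2s}+\frac{c_i}{s^2}+O(s^{-3}).\tag{4}$$

**Theorem 4.** *The KL scheme satisfies* (i) $\mathcal R_n\le O(n^{-2})$ *and* (ii) $\mathcal R_n^{\rm int}\le O(n^{-5/2})$.

The leading term stated by SJG is a positive multiple of $\sqrt{\log(1/\delta_n)}\,n^{-5/2}$. Part (ii), proved in Appendix E, therefore implies their bound for the integer oracle.

### 4.4 Adaptive Allocation for Separation Distance

Take $w_i=c_i^2$. With $p_{i,S}=\sum_{j\in S}p_{ij}$, define
$$\tilde c_i=\max_{\emptyset\ne S\subsetneq[l]}\Big(\sqrt{1/p_{i,S}-1}+\sqrt{1/p_{i,S^c}-1}\Big).$$

**Theorem 5.** *We have $\tilde c_i\le c_i$, and the separation scheme satisfies*
$$\mathcal R_n\le\max_i\frac{c_i-\tilde c_i}{\sqrt{2\pi\lambda_in}}+O\Big(\frac{\sqrt{\log n}}n\Big).$$

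In SJG the first term is $2\max_i(c_i-\tilde c_i)/\sqrt{\lambda_{\min}n}$, and the second has order at least $n^{-3/4}$. For $l=2$ the first term vanishes, so the regret is $\tilde O(1/n)$.

## 5 Lower Bound

For KL-divergence, one sample changes the risk by order $n^{-2}$. An oracle that may split samples can therefore gain that much from rounding alone. The next result shows that this happens (proof in Appendix D).

**Theorem 6.** *Let $P_1=(\frac12,\frac12)$ and $P_2=(\frac14,\frac34)$. Extend $\gamma_i$ to real arguments so that (4) remains valid, for example by linear interpolation. For even $n$, the KL scheme satisfies*
$$\mathcal R_n\ge\frac2{9n^2}-O(n^{-3}).$$

SJG apply (4) at non-integer allocations, so this contradicts their Theorem 4 as stated. The gap is in the proof of their Lemma 1, which infers $T_i-1\ge\widetilde T_i^*$ from $T_i>\widetilde T_i^*$ although the target $\widetilde T_i^*$ need not be an integer. Remark 1 in Appendix A repairs that lemma.

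## 6 Conclusion

We reduced the regret analysis of optimistic tracking to inequality (1), in which the expected loss enters only at deterministic sample sizes. This shortens the proofs, improves the bounds for $\ell_2^2$, $\ell_1$ and separation distance, and gives the correct order for KL-divergence. The $n^{-1/2}$ term for separation distance with $l\ge3$ comes from the choice of weights. Tracking the exact limiting constant instead is a natural next step.

## Appendix A: Proofs for the General Tracking Problem

**Proof of Lemma 1.** Let $x=\min_iT_i/\lambda_i$ and $y=\max_k(T_k-1)/\lambda_k$, attained at arms $i$ and $k$. The counts sum to $n$ and the $\lambda$'s sum to $1$, so $x\le n$ and $y\ge n-K>0$. Hence the last pull of arm $k$ occurs in a round $t>K$ with $T_{k,t}=T_k-1\ge\lambda_k(n-K)$. In that round,
$$\frac Wx=\frac{w_i}{T_i}\le\frac{v_{i,t}}{T_{i,t}}\le\frac{v_{k,t}}{T_{k,t}}\le\frac{\rho w_k}{T_k-1}=\frac{\rho W}y.$$
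Thus $n-K\le y\le\rho x\le\rho n$, which contains both claims. ∎

**Proof of Lemma 2.** Let $\mathcal H$ be the history of the run, which determines $G$. Whether a given history occurs depends only on the entries that it reveals. Given $\mathcal H$, the unrevealed entries of arm $i$ are therefore still i.i.d. with law $P_i$. So on $\{T_i\le b\}$,
$$\mathbb E\big[\hat P_i(b)\mid\mathcal H\big]=P_i+\frac{T_i}b(\hat P_i-P_i).\tag{5}$$
It follows that
$$\gamma_i(b)\overset{(a)}\ge\mathbb E\Big[\mathbf 1_G\,D\Big(P_i+\frac{T_i}b(\hat P_i-P_i),P_i\Big)\Big]\overset{(b)}\ge\Big(\frac ab\Big)^d\,\mathbb E\big[\mathbf 1_G\,D(\hat P_i,P_i)\big].$$
Step **(a)** uses $D\ge0$, Jensen's inequality given $\mathcal H$, and (5). Step **(b)** uses the definition of $G$. Outside $G$ the loss is at most $\bar D$. ∎

**Proof of Proposition 1.** Apply Lemma 2 with $a=\lambda_i(n-K)/\rho$ and $b=\lfloor\rho\lambda_in\rfloor+1$. Lemma 1 gives $\mathbb P(G^c)\le\delta$. Moreover,
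$$\frac ba\le\rho^2\,\frac{n+1/\lambda_{\min}}{n-K},\qquad\gamma_i(b)\le\gamma_i(\rho\lambda_in).$$
Every allocation has $s_i\le\lambda_in$ for some $i$, so $\mathcal L_n^*\ge\min_i\gamma_i(\lambda_in)$. ∎

**Remark 1** (not used elsewhere). The same comparison repairs Lemma 1 of SJG for all of their objectives. Let $\varphi(c,s)$ be differentiable, concave and non-decreasing in $c$, and convex and non-increasing in $s$. Let $s_i>0$ sum to $n-K$, with $\varphi(c_i,s_i)=\mu$ for all $i$. Put $A=\max_i\partial_c\varphi(c_i,s_i)$ and $B=\min_i|\partial_s\varphi(c_i,s_i)|$, and assume $B>0$. Suppose that $u_{i,t}\ge c_i$ always, and that $u_{i,t}\le c_i+2\tilde e$ once $T_{i,t}\ge s_i$.

Some arm $k$ has $T_k-1\ge s_k$. Its last pull gives, for every $i$,
$$\mu+\partial_s\varphi(c_i,s_i)(T_i-s_i)\le\varphi(c_i,T_i)\le\varphi(c_k+2\tilde e,s_k)\le\mu+2A\tilde e.$$
Together with $\sum_i(T_i-s_i)=K$, this yields
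$$-2A\tilde e/B\le T_i-s_i\le K+2(K-1)A\tilde e/B.$$
If instead the $s_i$ are integers summing to $n$, then either $T_i=s_i$ for all $i$ or such a $k$ exists. In that case the bounds hold without the additive $K$, as SJG state them.

## Appendix B: Proof of Lemma 3

For $p,q\in[0,1]$ put $\alpha=\sqrt{pq}+\sqrt{(1-p)(1-q)}$, and let $\mathrm{kl}$ denote the Bernoulli KL-divergence. Then
$$(q-p)^2+(\sigma(q)-\sigma(p))^2=1-\alpha^2\le-2\log\alpha\le\mathrm{kl}(q,p).\tag{6}$$
Both sides of the equality expand to $p+q-2pq-2\sigma(p)\sigma(q)$, and the last step is Jensen's inequality. Chernoff's bound states that
$$\mathbb P\big(s\,\mathrm{kl}(\hat p_{ij}(s),p_{ij})>L_s\big)\le2\exp(-L_s)=\delta_s.$$
Since $Kl\sum_s\delta_s=\delta$, a union bound and (6) give (2).

Now work on $\mathcal E$ in round $t$, and write $\hat p_j$ for the entries of $\hat P=\hat P_i(T_{i,t})$. As $T_{i,t}\le t$, both differences in (2) are at most $r$ in absolute value. Note also that $\delta_t\le1/2$.

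- **$\ell_2^2$.** We have $|c(\hat P)-c_i|\le\sum_j(\hat p_j+p_{ij})\,r=2r$. The added bonus lies in $[2r,\,5.2r]$.
- **$\ell_1$.** We have $|c(\hat P)-c_i|\le lr$. The added bonus lies in $[lr,\,2lr]$.
- **KL and separation.** Here $e=\sqrt2\,r$, so $p_{ij}-3r\le\hat p_j-e\le p_{ij}$. Since $c$ decreases in each coordinate, $u_{i,t}\ge c_i$. If $r\le\eta/6$, then $\hat p_j\ge5r\ge7e/2$, so $u_{i,t}$ is finite. In that case $\hat P-e\mathbf 1$ and $P_i$ lie in $[\eta/2,1-\eta]^l$, where $c$ is Lipschitz. ∎

## Appendix C: Regret Bounds for the Four Distances

Put
$$\epsilon=\sqrt{\frac{L_n}{\lambda_{\min}(n-K)}}=O\Big(\sqrt{\frac{\log n}n}\Big).$$
In Lemma 3 we have $r\le\epsilon$ whenever $T_{i,t}\ge\lambda_i(n-K)$.

### C.1 Proof of Theorem 1

Take $v_{i,t}=u_{i,t}$. On $\mathcal E$ the run is $\rho$-accurate with $\rho=1+7.2\,\epsilon/(\lambda_{\min}W)$. Since $\gamma_i(s)=\lambda_iW/s$, inequality (1) with $d=2$ gives
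$$\mathcal R_n\le\frac Wn\Big[\rho^3\Big(\frac{n+1/\lambda_{\min}}{n-K}\Big)^2-1\Big]+2n^{-5/2}.\tag{7}$$
The right side equals $21.6\sqrt{L_n}\,(\lambda_{\min}n)^{-3/2}+O(n^{-2}\log n)$, which proves the bound.

It remains to compare constants. From $c_i\le1-1/l$ we get $l/W\ge l^2/(K(l-1))\ge4/K$. Also $\lambda_{\max}/\lambda_{\min}^{3/2}\ge\sqrt K$, and $\log(1/\delta_n)\ge\frac45L_n$ because $\delta_n\le1/16$. Using $K+5\ge2\sqrt{5K}$, we obtain
$$\frac{(K+5)\,lM}{\lambda_{\min}^2}\ge\frac{4(K+5)}{\sqrt K}\cdot\frac{\sqrt{8L_n/5}}{\lambda_{\min}^{3/2}}\ge\frac{8\sqrt8\,\sqrt{L_n}}{\lambda_{\min}^{3/2}},$$
and $8\sqrt8>22$. ∎

### C.2 Proof of Theorem 2

Take $v_{i,t}=u_{i,t}^2$. On $\mathcal E$ the run is $\rho$-accurate with $\rho=(1+H\epsilon/\min_ic_i)^2=1+O(\epsilon)$. Inequality (1) with $d=1$ gives
$$\mathcal R_n\le(1+O(\epsilon))\max_i\gamma_i(\lambda_in)-\min_i\gamma_i(\lambda_in)+O(1/n).\tag{8}$$
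By (3), $\gamma_i(s)=c_i\sqrt{2/(\pi s)}+O(1/s)$, and monotonicity extends this to real $s$. Thus $\gamma_i(\lambda_in)=\sqrt{2W/(\pi n)}+O(1/n)$ for every $i$. Substituting in (8) proves the theorem. ∎

### C.3 Proofs of Theorems 3 and 4(i)

Let $h(x)=f(1+x)-f'(1)x\ge0$, so that $D_f(Q,P)=\sum_jp_j\,h(q_j/p_j-1)$. Either $h$ vanishes near $0$, or $xh'(x)/h(x)\to m$ as $x\to0$. In both cases $xh'(x)\le(m+1)h(x)$ near $0$. For small $x$, the function $\theta\mapsto h(\theta x)/\theta^{m+1}$ is therefore non-increasing on $(0,1]$. This proves $(m+1)$-scalability in a neighborhood of $P_i$.

By Hoeffding's inequality and a geometric sum, the probability that $\hat P_i(s)$ lies outside this neighborhood for some $s\ge\tau_{0,i}$ is $O(\exp(-\zeta\tau_{0,i}))$. Lemma 2 now gives Theorem 3.

For KL, take $v_{i,t}=1+2u_{i,t}/((l-1)T_{i,t})$, so that the index is $\frac{l-1}2\,v_{i,t}/T_{i,t}$. For large $n$, on $\mathcal E$, the run is $\rho$-accurate with $\rho=1+O(1/n)$. Lemma 1 gives $T_i=n/K+O(1)$, so every $\hat P_i$ is $3$-scalable by (2). By (4) and monotonicity, both $\gamma_i(n/K)$ and $\gamma_i(\rho n/K)$ equal $K(l-1)/(2n)+O(n^{-2})$. Inequality (1) with $d=3$ gives Theorem 4(i). ∎

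### C.4 Proof of Theorem 5

For large $n$, (8) holds by the argument of C.2. For $\emptyset\ne S\subsetneq[l]$, write $q_S=\sum_{j\in S}q_j$ and $p_S=\sum_{j\in S}p_j$. Then
$$\Big(1-\frac{q_S}{p_S}\Big)_++\Big(1-\frac{q_{S^c}}{p_{S^c}}\Big)_+\le D_s(Q,P)\le\sum_j\Big(1-\frac{q_j}{p_j}\Big)_+.\tag{9}$$
The upper bound is immediate. For the lower bound, sum $q_j\ge(1-D_s)p_j$ over $S$ and over $S^c$, and note that at most one of the two terms is positive.

By (3), a Bernoulli mean satisfies
$$\mathbb E(1-\hat p/p)_+=\frac{\mathbb E|\hat p-p|}{2p}=\sqrt{\frac{1/p-1}{2\pi s}}+O(1/s).$$
Taking expectations in (9), and using monotonicity for real $s$, gives
$$\frac{\tilde c_i}{\sqrt{2\pi s}}-O(1/s)\le\gamma_i(s)\le\frac{c_i}{\sqrt{2\pi s}}+O(1/s).$$
In particular $\tilde c_i\le c_i$. Since $c_i/\sqrt{\lambda_i}=\sqrt W$ for all $i$, substituting in (8) proves the theorem. ∎

## Appendix D: Proof of Theorem 6

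Here $c_1=9/36$ and $c_2=13/36$. Let $n=2N$ be large. On $\mathcal E$, an arm with $N$ samples has $u_{i,t}\le1/2$ by Lemma 3. Its index is then at most
$$\frac1{2N}+\frac1{2N^2}<\frac1{2(N-1)},$$
which is below the index of an arm with fewer samples. So $T_1=T_2=N$ on $\mathcal E$, and
$$\mathbb E\,D_{\rm KL}(\hat P_2,P_2)\ge\gamma_2(N)-\bar D\delta=\frac1{2N}+\frac{13}{36N^2}+O(N^{-3}).$$
The oracle may use the allocation $(N-\frac19,\,N+\frac19)$. By (4), both arms then have expected loss $\frac1{2N}+\frac{11}{36N^2}+O(N^{-3})$. The difference between the two expressions is $\frac2{9n^2}+O(n^{-3})$. ∎

## Appendix E: Proof of Theorem 4(ii)

We show that the counts are deterministic up to one last sample, and that this sample does not raise the risk by more than $O(n^{-5/2})$. Throughout, $n$ is large and $\nu=l-1$.

**Step 1: the counts.** Put $\beta_i=2c_i/\nu$, and call $s-\beta_i$ the *level* of arm $i$ at count $s$. For integer $s=n/K+O(1)$, (4) gives
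$$\gamma_i(s)=\frac\nu{2(s-\beta_i)}+O(n^{-3}).$$
On $\mathcal E$, the index at such a count equals the same expression up to $o(n^{-2})$. At every count the index is at least $\varphi(c_i,s)$, which decreases in $s$. Distinct levels differ by at least a positive constant, since they lie in finitely many translates of $\mathbb Z$. Hence, on $\mathcal E$, an arm with count $n/K+O(1)$ is not pulled while another arm has a lower level.

Let $z$ be the largest real number with $\sum_i\lceil z+\beta_i\rceil\le n$. Put $a_i=\lceil z+\beta_i\rceil=n/K+O(1)$ and $n_0=\sum_ia_i$. By maximality of $z$, every integer allocation of at most $n$ samples has an arm of level at most $z$. This has two consequences.

- The integer oracle has risk at least $\nu/(2z)-O(n^{-3})$, and hence at least $\max_i\gamma_i(a_i)-O(n^{-3})$.
- On $\mathcal E$, no arm is pulled at count $a_i+1$, where its level exceeds $z$.

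Also, on $\mathcal E$, no arm is pulled at count $a_i$ while another has count below $a_k$. So the counts after round $n_0$ are exactly $(a_k)_k$, and $T_i\in\{a_i,a_i+1\}$. It remains to show that $\mathbb E\,D_{\rm KL}(\hat P_i,P_i)\le\gamma_i(a_i)+O(n^{-5/2})$.

**Step 2: the last sample.** Fix $i$ and write $a=a_i$. Give the $\nu$-dimensional space $\{x:\sum_jx_j=0\}$ the Euclidean norm $|x|^2=\sum_jx_j^2/p_{ij}$. The centered indicator vector $\xi$ of one sample then has identity covariance. Put $x=\hat P_i(a)-P_i$ and $Y=\sqrt a\,x$.

Consider the run started after round $n_0$ from the counts $(a_k)_k$. On $\mathcal E$ it agrees with the actual run. It never pulls arm $i$ exactly when, in each round, the index of $i$ is below a threshold (strictly or weakly, according to the tie rule). These thresholds are determined by the sequences of the other arms. The index is an extended-valued convex function of $\hat P_i(a)$. So this run pulls arm $i$ exactly when $Y\notin\mathcal C$, for a convex Borel set $\mathcal C$ that is independent of the sequence of arm $i$.

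Near $0$, the function $\Phi(x)=D_{\rm KL}(P_i+x,P_i)$ is smooth, with $\nabla\Phi(x)=x+O(|x|^2)$ and $\nabla^2\Phi(x)=I+O(|x|)$. The next sample moves $x$ by $\Delta=(\xi-x)/(a+1)$. Taylor's formula gives
$$\mathbb E[\Phi(x+\Delta)-\Phi(x)\mid x]=\frac{\nu-2|Y|^2}{2a^2}+O\Big(\frac{1+|Y|^3}{a^{5/2}}\Big)$$
for $x$ in a fixed neighborhood of $0$. The complement of that neighborhood has exponentially small probability, $\mathbb E|Y|^3=O(1)$, and $\mathbb P(\mathcal E^c)=O(n^{-6})$. Therefore
$$\mathbb E\,D_{\rm KL}(\hat P_i,P_i)\le\gamma_i(a)+\frac{\mathbb E\big[(\nu-2|Y|^2)\mathbf 1_{Y\notin\mathcal C}\big]}{2a^2}+O(n^{-5/2}).\tag{10}$$

**Step 3: the sign of the correction.** Condition on $\mathcal C$, and let $Z$ be a standard Gaussian vector in dimension $\nu$. For $R\ge\nu$ set
$$g(y)=\nu-2\min(|y|^2,R)\ge\nu-2|y|^2.$$
The number $\mathbb Eg_+(Z)$ is less than $\nu$ and does not depend on $R$, while $\mathbb Eg(Z)\to-\nu$ as $R\to\infty$. Fix $R$ with $\mathbb Eg(Z)+\mathbb Eg_+(Z)\le0$. We claim that $\mathbb E[g(Z)\mathbf 1_{Z\notin\mathcal C}]\le0$.

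- Suppose $0\in\mathcal C$. Along each ray from $0$, the indicator is non-decreasing and $g$ is non-increasing. Chebyshev's association inequality, applied given the direction of $Z$, bounds the expectation by $\mathbb Eg(Z)\,\mathbb P(Z\notin\mathcal C)\le0$.
- Suppose $0\notin\mathcal C$. At most one of $\pm Z$ lies in $\mathcal C$. By symmetry, the expectation is at most $\mathbb Eg_+(Z)-\frac12\mathbb Eg_-(Z)=\frac12\big(\mathbb Eg_+(Z)+\mathbb Eg(Z)\big)\le0$.

Finally we use Raič (2019, Thm. 1.1). If $Y$ is the normalized sum of $a$ i.i.d. copies of a centered vector $\xi\in\mathbb R^\nu$ with identity covariance, then every measurable convex set $S$ satisfies
$$|\mathbb P(Y\in S)-\mathbb P(Z\in S)|\le(42\nu^{1/4}+16)\,\mathbb E|\xi|^3/\sqrt a.$$
With $B_\tau=\{y:|y|^2\le\tau\}$, we can write
$$g\,\mathbf 1_{\mathcal C^c}=(\nu-2R)(1-\mathbf 1_{\mathcal C})+2\int_0^R(\mathbf 1_{B_\tau}-\mathbf 1_{B_\tau\cap\mathcal C})\,d\tau,$$
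and every set on the right is convex. Hence $\mathbb E[g(Y)\mathbf 1_{Y\notin\mathcal C}]\le O(a^{-1/2})$, uniformly in $\mathcal C$. The middle term of (10) is therefore at most $O(n^{-5/2})$. ∎
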